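\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\Haus}{\mathsf{Haus}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Prune}{\mathsf{Prune}}
\newcommand{\Count}{\mathsf{Count}}

\title{The Square Root Barrier for Soft Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull of a finite set is generated by its vertices, and linear programming finds them. We study the robust form of this task. Given $n$ points of unit diameter whose hull is within $\varepsilon$ of a $k$-vertex polytope, we must return a short list of points with nearly the same hull. Bhattacharyya, Kannan and Kumar meet this problem when learning polytopes from an optimization oracle, and ask how far their output can be shortened. Blum, Har-Peled and Raichel achieve error $O(\varepsilon^{1/3})$ with $O(k/\varepsilon^{2/3})$ points.

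We show that the best error attainable with a list of length linear in $k$ is $\Theta(\sqrt\varepsilon)$. The main result is the lower bound. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is \emph{no function} $f$ for which a polynomial time algorithm returns $f(\varepsilon)k$ points with error $\sqrt\varepsilon/50$. This holds even if $k$ of the input points achieve error $\varepsilon$ and the algorithm may output arbitrary points. A greedy algorithm attains error $9\sqrt\varepsilon$ with $O(k/\sqrt\varepsilon)$ points. If the error may depend on $n$, then $k\cdot\mathrm{poly}(1/\varepsilon)$ points give error $O(\varepsilon\log^*n)$, and our construction shows that the factor $\log^*n$ is optimal too, under a slightly stronger assumption. The main tool transfers hard covering problems into a set system that has constant Euclidean margin, however large its sets are.
\end{abstract}

\section{Introduction}

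Minkowski's theorem says that a compact convex set is the hull of its extreme points. For a finite set $W$, it identifies the shortest list with the same hull as $W$, and this list can be computed in polynomial time. The list is not stable: moving the points slightly can turn all of them into vertices.

This instability matters in the work of Bhattacharyya, Kannan and Kumar~\cite{BKK} on learning a $k$-vertex polytope $K$ from an approximate optimization oracle. Their Random Probes algorithm produces $k^{O(1/\varepsilon^2)}$ points whose hull is within $\varepsilon$ of $K$, relative to the diameter. Their soft convex hull algorithm shortens such a list to $k$ points with error $O(\sqrt\varepsilon)$. It requires that the list be approximately generated by $k$ of its points, each $\Omega(\sqrt\varepsilon)$-far from the hull of the others. Their third open problem asks whether the list can be shortened in general, for instance by passing it to the algorithm of~\cite{BHR}.

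Our main contribution is a lower bound on the accuracy lost by every such shortening step. Our second contribution is a pair of simple algorithms which match it.

\subsection{The Square Root Barrier}

Write $\CH(W)$ for the convex hull of $W$, $\Delta(W)$ for its diameter, and $B_d$ for the Euclidean unit ball.

\begin{defn}
A finite set $T\subseteq\CH(W)$ is an \emph{$\varepsilon$-envelope} of $W\subseteq\R^d$ if $W\subseteq\CH(T)+\varepsilon\Delta(W)B_d$.
\end{defn}

The definition in~\cite{BKK} also asks that $T\subseteq W$. All our results hold with or without this requirement. If any $k$-vertex polytope is within Hausdorff distance $\varepsilon\Delta(W)$ of $\CH(W)$, then projecting its vertices onto $\CH(W)$ gives a $2\varepsilon$-envelope.

\begin{defn}[$(\beta,\varepsilon,\delta)$-$\Prune$ Problem]
The input is an integer $k$ and a set $W$ of $n$ points in $\R^d$ which has an $\varepsilon$-envelope of size at most $k$. Find $Q\subseteq\R^d$ with
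\[
|Q|\le\beta k\qquad\text{and}\qquad \Haus(\CH(Q),\CH(W))\le\delta\Delta(W).
\]
\end{defn}

A solution with $\beta=1$ and $\delta=\varepsilon$ always exists, so the question is computational. Blum, Har-Peled and Raichel~\cite{BHR} obtain $\delta=O(\varepsilon)$ with $\beta=O(\varepsilon^{-2}\log n)$. With no dependence on $n$ or $d$, they obtain $\delta=O(\varepsilon^{1/3})$ and $\beta=O(\varepsilon^{-2/3})$. One might expect that a large enough $\beta=f(\varepsilon)$ brings the error down to $O(\varepsilon)$. It does not.

\begin{theorem}[Square Root Barrier]\label{thm:main}
Fix any rational $\varepsilon\in(0,1/2]$ and any integer $\beta\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial time algorithm solves $(\beta,\varepsilon,\sqrt\varepsilon/50)$-$\Prune$. This holds even if the promised envelope is a subset of $W$.
\end{theorem}

Both $\beta$ and the exponent of the running time may depend on $\varepsilon$ in any way. In particular, the theorem covers running times $n^{\mathrm{poly}(1/\varepsilon)}$, which is the notion of efficiency in~\cite{BKK}. It applies to any shortening step that relies only on the Hausdorff accuracy of its input. It does not restrict an algorithm that goes back to the oracle for a more accurate list.

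\paragraph{Idea of the proof.}
We stack $L\approx1/\sqrt\varepsilon$ covering problems at heights $\varepsilon$ apart. If each has a small cover, then every point is within $\varepsilon$ of the midpoint of two chosen points one level down. If none has, then every short list misses all the descendants of some top point, and we want to conclude that its error is about $L\varepsilon$.

The difficulty is geometric. To keep all the levels within one budget, the number of ways to cover a point grows like a tower of height $L$. With incidence vectors, the margin between descendants and other points would then be far smaller than $\varepsilon$.

We instead use \emph{boxes}, which are products of two-element sets. A box with $r$ factors splits into two halves in $r$ ways. A half-box that is not contained in a given box has at least half of its elements outside it, so the margin is $1/2$ for every $r$. Boxes are very special sets. Nevertheless we show that a hard covering problem survives among them when the half-boxes are labeled at random (Theorem~\ref{thm:box}). A normalized direct sum of $L$ box systems has margin $1/(2L)$, and balancing this against $L\varepsilon$ gives the square root.

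\subsection{Matching Algorithms}

The exponent $1/2$ is attained by a small change to the farthest point rule of~\cite{BHR}.

\begin{framed}
\noindent{\bf Tilted Greedy Algorithm}

\noindent Translate and scale so that $0\in W$ and $\Delta(W)=1$. Start with $Q=\{0\}$ and repeat:
\begin{enumerate}
\item Let $g(x)=\dist(x,\CH(Q))$ and $\delta=\max_{w\in W}g(w)$. If $\delta\le9\sqrt\varepsilon$, return $Q$.
\item Add to $Q$ a point $p\in W$ maximizing $g(p)^2+\frac{\delta^2}{2}|p|^2$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:greedy}
If $W$ has an $\varepsilon$-envelope of size at most $k$, then the Tilted Greedy Algorithm returns, in polynomial time, a $9\sqrt\varepsilon$-envelope $Q\subseteq W$ with $|Q|\le1+4k/\sqrt\varepsilon$.
\end{theorem}

Thus, to shorten a list to length linear in $k$ at accuracy $\delta$, it is necessary and sufficient that the list have accuracy $O(\delta^2)$.

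The instances behind Theorem~\ref{thm:main} have size at least a tower in $1/\sqrt\varepsilon$. The next theorem shows that this is unavoidable, and determines the dependence on $n$.

\begin{theorem}\label{thm:logstar}
Let $\varepsilon\in(0,1/4]$ be part of the input.
\begin{enumerate}
\item[(a)] The $(\varepsilon^{-8},\varepsilon,O(\varepsilon\log^*n))$-$\Prune$ problem can be solved in polynomial time.
\item[(b)] There is an absolute constant $c>0$ with the following property. If, for some constant $a$, a randomized polynomial time algorithm solves $(\varepsilon^{-a},\varepsilon,c\,\varepsilon\log^*n)$-$\Prune$, then satisfiability of a 3-CNF formula $\psi$ can be decided in randomized time $|\psi|^{O(\log\log|\psi|)}$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

The closest work is~\cite{BHR} and~\cite[Section 7.1]{BKK}, described above. Recovery of well-separated vertices also appears in separable nonnegative matrix factorization~\cite{AGKM}. Optimal envelopes contained in $W$ can be computed in the plane~\cite{KR}. On the negative side, \cite{VRR} proves $d$-SUM-hardness, and~\cite{BBKLY} proves space lower bounds for streaming algorithms. We know of no earlier result that rules out error $O(\varepsilon)$ when $\beta$ is an arbitrary function of $\varepsilon$.

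The factor $\log^*n$ is familiar from the asymmetric $k$-center problem. Stacking covering problems with rapidly growing parameters is the idea behind the hardness result of Chuzhoy et al.~\cite{CGH} for that problem. Their instances are directed graphs, with no geometry and no convex combinations. Our proof of Theorem~\ref{thm:logstar}(a) applies the recursion of Panigrahy and Vishwanathan~\cite{PV} to the greedy procedure of~\cite[Lemma 3.3]{BHR}.

Statements like our starting point, Theorem~\ref{thm:hyper}, are known~\cite{DGKR,GL}. We include a short proof, using long codes~\cite{BGS} and the partitions of Lund and Yannakakis~\cite{LY}, because we need to track its parameters. Claim~\ref{cl:model} is the minimax proof of the dense model theorem, due to Gowers~\cite{Gow} and to Reingold, Trevisan, Tulsiani and Vadhan~\cite{RTTV}. Combining a dense model with a counting lemma inside a random set follows Conlon and Gowers~\cite{CG}. The box system, its use in a reduction, and the embedding of Section~\ref{sec:prune} are the new ingredients.

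\section{Preliminaries}

We write $|x|$ for Euclidean length, $\dist(x,C)$ for the distance from a point to a set, and $\Haus$ for Hausdorff distance. For convex $C$, the function $\dist(\cdot,C)$ is convex and 1-Lipschitz. Nearest points in hulls of finite sets, and hence Hausdorff distances between such hulls, can be computed by convex quadratic programming. The \emph{density} of a subset is the fraction of the ambient set that it contains. We write $\log^*n$ for the number of times that $\log_2$ must be applied to $n$ to reach a value at most $1$.

\begin{fact}\label{f:avg}
A $[0,1]$-valued random variable with mean at least $a+b$, where $a,b\ge0$, is at least $a$ with probability at least $b$.
\end{fact}

We also use Hoeffding's inequality. An average of $\ell$ independent variables, each with range of length at most $1$, exceeds its mean by $t$ with probability at most $e^{-2t^2\ell}$. The same bound holds for the lower tail.

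The only hardness result we import is the following consequence of the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}; see~\cite{Fei} for the regularity. Throughout, $\psi$ is a 3-CNF formula of size $|\psi|\ge2$.

\begin{theorem}[Label Cover]\label{thm:lc}
For every $\gamma\in(0,1/2]$ there are alphabets $\Sigma,\Sigma'$ of size $\gamma^{-O(1)}$ with the following property. From $\psi$ one can construct, in time $|\psi|^{O(\log(1/\gamma))}$, a biregular bipartite graph with sides $X,U$ and a map $\pi_{xu}:\Sigma\to\Sigma'$ for each edge $xu$. A labeling $\sigma$ of $X$ by $\Sigma$ and of $U$ by $\Sigma'$ satisfies $xu$ if $\pi_{xu}(\sigma(x))=\sigma(u)$. If $\psi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.
\end{theorem}

The reduction has three steps. Section~\ref{sec:hyper} produces a hard covering problem, Section~\ref{sec:box} moves it into boxes, and Section~\ref{sec:prune} builds the point set. Section~\ref{sec:alg} analyzes the algorithms, and Section~\ref{sec:open} lists open problems.

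\section{From Label Cover to Hypergraphs}\label{sec:hyper}

\begin{theorem}\label{thm:hyper}
For every integer $m\ge2$ and every $\eta\in(0,1/2]$ there are $q\le(m/\eta)^{O(1)}$ and $\rho\ge\exp(-(m/\eta)^{O(1)})$ with the following property. From $\psi$ one can construct, in time $|\psi|^{(m/\eta)^{O(1)}}$, a set $V$ with $|V|\ge m$ and a sampler for a distribution $\mathcal E$ on $V^q$ such that:
\begin{enumerate}
\item[(a)] If $\psi$ is satisfiable, some $C\subseteq V$ of density $1/m$ contains an entry of every tuple in the support of $\mathcal E$.
\item[(b)] Otherwise, $\mathcal E(A^q)\ge\rho$ for every $A\subseteq V$ of density at least $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=\lceil16m/\eta^2\rceil$ and apply Theorem~\ref{thm:lc} with $\gamma=\eta^2/(8\lambda^2)$. Put $V=X\times[m]^\Sigma$ and $q=2|\Sigma|$. For $x\in X$ and $a\in\Sigma$, let $V_{x,a}=\{(x,\zeta):\zeta_a=1\}$.

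To sample from $\mathcal E$, choose a uniform $u\in U$, two independent uniform neighbors $x,x'$ of $u$, and a uniform subset $S\subseteq\Sigma'$. Then draw two entries for each $a\in\Sigma$, all independently:
\begin{itemize}
\item the first is uniform in $V_{x,a}$ if $\pi_{xu}(a)\in S$, and uniform in $V$ otherwise;
\item the second is uniform in $V_{x',a}$ if $\pi_{x'u}(a)\notin S$, and uniform in $V$ otherwise.
\end{itemize}

For (a), let $\sigma$ satisfy every edge and take $C=\bigcup_xV_{x,\sigma(x)}$. If $\sigma(u)\in S$, the first entry for $a=\sigma(x)$ is in $C$. If not, the second entry for $a=\sigma(x')$ is in $C$.

For (b), call $x$ \emph{good} if $A$ has density at least $\eta/2$ in $\{x\}\times[m]^\Sigma$. By Fact~\ref{f:avg}, at least an $\eta/2$ fraction of $X$ is good. For good $x$, let $\Lambda_x$ be the set of $a$ for which $A$ has density less than $\eta/4$ in $V_{x,a}$.

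\begin{claim}
$|\Lambda_x|\le\lambda$.
\end{claim}
\begin{proof}
The functions $\zeta\mapsto(m\mathbf 1[\zeta_a=1]-1)/\sqrt{m-1}$, for $a\in\Sigma$, are orthonormal under the uniform measure. For $a\in\Lambda_x$, the inner product of this function with $\mathbf 1[(x,\zeta)\in A]$ has absolute value at least $\eta/(4\sqrt{m-1})$. Bessel's inequality gives $|\Lambda_x|\,\eta^2/(16m)\le1$.
\end{proof}

By biregularity and the Cauchy--Schwarz inequality, $x$ and $x'$ are both good with probability at least $\eta^2/4$. Let $P$ be the probability that both are good and $\pi_{xu}(\Lambda_x)$ meets $\pi_{x'u}(\Lambda_{x'})$. Label each $x$ by a random element of $\Lambda_x$. Label each $u$ by choosing a random neighbor $x'$ and projecting an independent random element of $\Lambda_{x'}$. (Use any label when a list is empty or undefined.) In expectation this satisfies at least a $P/\lambda^2$ fraction of the edges, so $P\le\lambda^2\gamma=\eta^2/8$.

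Hence, with probability at least $\eta^2/8$, both $x$ and $x'$ are good and their projected lists are disjoint. Given this, with probability at least $4^{-\lambda}$ the set $S$ avoids $\pi_{xu}(\Lambda_x)$ and contains $\pi_{x'u}(\Lambda_{x'})$. Each entry then lies in $A$ independently with probability at least $\eta/4$. So we may take $\rho=(\eta^2/8)\,4^{-\lambda}(\eta/4)^q$.
\end{proof}

\section{From Hypergraphs to Boxes}\label{sec:box}

\begin{defn}
A \emph{box} in $[N]^r$ is a product of $r$ two-element subsets of $[N]$. A \emph{half-box of direction $i$} is a product whose $i$th factor has one element and whose other factors have two. A box contains $2r$ half-boxes, called its \emph{halves}. Its two halves of the same direction are \emph{opposite}.
\end{defn}

\begin{theorem}[Box Cover]\label{thm:box}
Let $\alpha,\eta\in(0,1/2]$ and $\kappa=1/(\alpha\eta)$. There are $\rho\in(0,1)$ and an integer $D$, depending only on $\alpha$ and $\eta$, with $1/\rho,D\le\exp(\kappa^{O(1)})$, for which the following holds. A randomized algorithm, running in time $|\psi|^{\exp(\kappa^{O(1)})}$, outputs a set $Y$ of half-boxes and a list $Z$ of $D|Y|$ boxes in some $[N]^r$ with $r$ even. With probability at least $1-\alpha$, the set $Y$ is nonempty, every box of $Z$ has a half in $Y$, and:
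\begin{enumerate}
\item[(a)] If $\psi$ is satisfiable, some $T\subseteq Y$ of density at most $\alpha$ contains two opposite halves of every box of $Z$.
\item[(b)] Otherwise, for every $A\subseteq Y$ of density at least $\eta$, at least a $\rho$ fraction of the boxes of $Z$ have no half in $Y\setminus A$.
\end{enumerate}
\end{theorem}

The list $Z$ may have repetitions, and fractions of $Z$ are counted with multiplicity.

\begin{proof}
Apply Theorem~\ref{thm:hyper} with $m=\lceil3/\alpha\rceil$ and density parameter $\eta_1=\eta^2/20$. Call the results $V,\mathcal E,q,\rho_1$. Set
\[
\rho_2=\rho_1\eta_1^{q+1},\qquad \rho=\rho_2/6,\qquad D=\lceil\rho^{-2}\rceil,\qquad r=2\lceil q^2/\rho_2\rceil,
\]
\[
p=\frac1{2|V|},\qquad \theta=p^{2q}4^{-(r-q)},\qquad \xi=\frac{\theta\rho_2}{8r},\qquad N=\lceil40\,r\,4^r\xi^{-4}\rceil .
\]

\medskip\noindent{\bf The construction.}
Let $F_i$ be the set of half-boxes of direction $i$ in $[N]^r$, and let $F=\bigcup_iF_i$. Give each $y\in F$ an independent random label from $V\cup\{\bot\}$. The label $\bot$ has probability $p_\bot=1/2$, and each $v\in V$ has probability $p_v=p$. Let $Y$ be the set of half-boxes whose label is not $\bot$.

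A \emph{pattern} consists of distinct directions $i_1,\dots,i_q$ and a tuple $(v_1,\dots,v_q)\in V^q$. A box \emph{matches} the pattern if, for each $t$, both of its halves of direction $i_t$ have label $v_t$, and all its remaining halves have label $\bot$. In a \emph{random pattern}, the distinct directions are uniform and the tuple is drawn independently from $\mathcal E$.

We generate the $D|Y|$ entries of $Z$ independently. For each, draw a random pattern and then a uniform box matching it; the algorithm fails if there is none. There are at most $N^{2r}$ boxes, so the bounds on the time and on $\rho,D$ follow from Theorem~\ref{thm:hyper}.

\medskip\noindent{\bf Tests.}
For functions on $F_i$, write $\langle f,g\rangle_i=\E_{y\in F_i}f(y)g(y)$. For $b\in[N]$, let $F^{i,b}$ be the set of half-boxes, of any direction, whose $i$th factor contains $b$. Then
\begin{equation}\label{eq:sizes}
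|F^{i,b}|\le rN^{2r-2},\qquad |F_i|=N\tbinom N2^{r-1}\ge4^{-r}N^{2r-1}.
\end{equation}
Suppose $y\in F_i$ has $i$th factor $\{a\}$, and $b\ne a$. Let $y+b$ be the box obtained by enlarging that factor to $\{a,b\}$. Every half of $y+b$ other than $y$ lies in $F^{i,b}$. For $h:F^{i,b}\to[0,1]$, define
\[
\tau_{b,h}(y)=\prod_{y'\text{ a half of }y+b,\ y'\ne y}h(y'),
\]
and put $\tau_{b,h}(y)=0$ if $a=b$.

The \emph{tests} on $F_i$ are the constant function $1$ and the functions $\tau_{b,h}$ with $h$ taking values in $\{0,1\}$. Let $\Phi_i$ be the convex hull of the tests and their negatives. Rounding the values of $h$ independently shows that $\tau_{b,h}\in\Phi_i$ for every $[0,1]$-valued $h$.

Let $\chi_v$ be the indicator of the half-boxes with label $v$, and write $\varphi_+=\max(\varphi,0)$.

\begin{claim}\label{cl:random}
With probability at least $1-\xi$, we have $|\langle\chi_v-p_v,\varphi_+\rangle_i|\le\xi$ for all $i\in[r]$, $v\in V\cup\{\bot\}$ and $\varphi\in\Phi_i$.
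\end{claim}
\begin{proof}
Let $\ell=\lceil4/\xi^2\rceil\le5/\xi^2$. Each $\varphi\in\Phi_i$ is the mean of a distribution on signed tests. At each $y$, the average of $\ell$ independent samples from this distribution has expected absolute error at most $1/\sqrt\ell\le\xi/2$. So some average $\varphi'$ of $\ell$ signed tests satisfies $\E_y|\varphi_+(y)-\varphi'_+(y)|\le\xi/2$. As $|\chi_v-p_v|\le1$, it suffices to prove the bound $\xi/2$ for all such averages.

By~\eqref{eq:sizes} there are at most $\exp(2rN^{2r-2})$ signed tests, and so at most $\exp(10rN^{2r-2}/\xi^2)$ averages. They do not depend on the labels. For fixed $i,v,\varphi'$, Hoeffding's inequality bounds the failure probability by
\[
2\exp(-\xi^2|F_i|/2)\le2\exp(-20rN^{2r-2}/\xi^2),
\]
where we used~\eqref{eq:sizes} and the choice of $N$. Since $|V|+1\le1/\xi$, the union bound gives total failure probability at most $(2r/\xi)\exp(-10r/\xi^2)\le\xi$.
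\end{proof}

Fix a labeling with this property. Write $f\approx_ig$ if $|\langle f-g,\varphi\rangle_i|\le\xi$ for all $\varphi\in\Phi_i$. It is enough to check this for tests. Tests are nonnegative, so Claim~\ref{cl:random} gives $\chi_v\approx_ip_v$. Using the constant test,
\begin{equation}\label{eq:Y}
|Y|\ge(1/2-\xi)|F|\ge|F|/4 .
\end{equation}

\begin{claim}\label{cl:model}
Let $v\in V$ and $0\le f\le\chi_v$. There is $g:F\to[0,1]$ with $f\approx_ipg$ for every $i$.
\end{claim}
\begin{proof}
We define $g$ on each $F_i$ separately. By the minimax theorem and Claim~\ref{cl:random},
\[
\min_{0\le g\le1}\ \max_{\varphi\in\Phi_i}\langle f-pg,\varphi\rangle_i
=\max_{\varphi\in\Phi_i}\big(\langle f,\varphi\rangle_i-\langle p,\varphi_+\rangle_i\big)
\le\max_{\varphi\in\Phi_i}\langle\chi_v-p,\varphi_+\rangle_i\le\xi .
\]
The two-sided bound follows because $\Phi_i=-\Phi_i$.
\end{proof}

For $f:F\to[0,1]$, let $\Count(f)=\E_z\prod_{y\text{ a half of }z}f(y)$, where $z$ is a uniform box.

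\begin{claim}\label{cl:count}
If $f,g:F\to[0,1]$ satisfy $f\approx_ig$ for every $i$, then
\[
|\Count(f)-\Count(g)|\le4r\xi=\theta\rho_2/2 .
\]
\end{claim}
\begin{proof}
Replace $f$ by $g$ one direction at a time. For direction $i$, generate a uniform box as $y+b$. Here $y$ is uniform in $F_i$, and $b$ is uniform outside the $i$th factor of $y$. Let $y'$ be the half opposite to $y$. Then
\[
f(y)f(y')-g(y)g(y')=(f-g)(y)\,f(y')+(f-g)(y')\,g(y).
\]
Multiply by the current product over the other directions and take expectations. The first term gives $\frac N{N-1}\E_{b\in[N]}\langle f-g,\tau_{b,h_b}\rangle_i$ for suitable $[0,1]$-valued functions $h_b$. This has absolute value at most $2\xi$. The same holds for the second term, since $y$ and $y'$ are exchangeable. Now sum over the $r$ directions.
\end{proof}

Given a pattern, let $f$ be, on each $F_i$, the indicator of the label that the pattern prescribes for direction $i$. Let $g$ be the probability of that label. Claim~\ref{cl:count} shows that
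\begin{equation}\label{eq:match}
\text{the fraction of boxes matching any given pattern lies in }[\theta/2,\,3\theta/2].
\end{equation}
So the algorithm does not fail, and every box of $Z$ has $2q$ halves in $Y$.

\medskip\noindent{\bf Proof of (a).}
Let $T$ consist of the half-boxes whose label is in the set $C$ of Theorem~\ref{thm:hyper}(a). A box of $Z$ matches a pattern with some $v_t\in C$, and its two halves of direction $i_t$ are then in $T$. Since $\xi\le p/2$, inequality~\eqref{eq:Y} gives
\[
|T|\le\frac{|V|}m(p+\xi)|F|\le\frac{3|F|}{4m}\le\alpha|Y| .
\]

\medskip\noindent{\bf Proof of (b).}
Assume that $\psi$ is unsatisfiable.

\begin{claim}\label{cl:sound}
Fix $A\subseteq Y$ of density at least $\eta$. Each entry of $Z$ has no half in $Y\setminus A$ with probability at least $2\rho$.
\end{claim}
\begin{proof}
For $v\in V$, let $g_v$ be given by Claim~\ref{cl:model} for $f_v=\chi_v\mathbf 1_A$. The constant test and~\eqref{eq:Y} give
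\[
\E_{v\in V}\E_{y\in F}\,g_v(y)\ \ge\ \frac{2|A|}{|F|}-\frac\xi p\ \ge\ \eta(1-2\xi)-\frac\xi p\ \ge\ \frac\eta2 .
\]
For a box $z$ with halves $y,y'$ of direction $i$, put $G_i(z,v)=g_v(y)g_v(y')$. Let $G(z,v)=\E_{i\in[r]}G_i(z,v)$.

If $N$ numbers in $[0,1]$ have mean $\mu$, then the mean of their products over pairs of distinct indices is at least $\mu^2-1/N$. Apply this with $v$, $i$ and all factors of $z$ except the $i$th held fixed, and then use Jensen's inequality. We obtain
\[
\E_{z,v}G(z,v)\ge\eta^2/4-1/N\ge4\eta_1 .
\]
Apply Fact~\ref{f:avg} twice. For at least a $2\eta_1$ fraction of the boxes $z$, the set $\{v:G(z,v)\ge\eta_1\}$ has density at least $\eta_1$ in $V$. Theorem~\ref{thm:hyper}(b) applies to each of these sets, so
\[
\E_z\,\E_{(v_t)\sim\mathcal E}\prod_{t=1}^qG(z,v_t)\ \ge\ 2\eta_1\cdot\rho_1\cdot\eta_1^q=2\rho_2 .
\]
The left side is the mean of $\prod_tG_{i_t}(z,v_t)$ with independent uniform directions $i_t$. Two of these coincide with probability at most $q^2/r\le\rho_2$. Hence
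\begin{equation}\label{eq:pattern}
\E_{\text{random pattern}}\ \E_z\prod_{t=1}^qG_{i_t}(z,v_t)\ge\rho_2 .
\end{equation}

Now fix a pattern. On $F_{i_t}$ let $f=f_{v_t}$ and $g=pg_{v_t}$. In the remaining directions let $f=\chi_\bot$ and $g=1/2$. Then $\Count(f)$ is the fraction of boxes that match the pattern and have no half in $Y\setminus A$. Also $\Count(g)=\theta\,\E_z\prod_tG_{i_t}(z,v_t)$. By Claim~\ref{cl:count} and~\eqref{eq:pattern}, the mean of $\Count(f)$ over a random pattern is at least $\theta\rho_2/2$. By~\eqref{eq:match}, the probability in the claim is at least $(\theta\rho_2/2)/(3\theta/2)=2\rho$.
\end{proof}

The entries of $Z$ are independent. By Hoeffding's inequality and a union bound over $A$, statement (b) fails with probability at most
\[
2^{|Y|}\exp(-2\rho^2D|Y|)\le e^{-|Y|}\le\xi .
\]
The total failure probability is at most $2\xi\le2p\le1/m\le\alpha$.
\end{proof}

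\section{From Boxes to the $\Prune$ Problem}\label{sec:prune}

Both of our lower bounds follow from the next statement.

\begin{theorem}\label{thm:formal}
There is a randomized algorithm which takes $\psi$, integers $L,\beta\ge1$, and a rational $0<\varepsilon\le1/(2L^2)$. It outputs a finite set $W\subseteq\mathbb Q^d$ and an integer $k$ such that, with probability at least $9/10$:
\begin{enumerate}
\item[(a)] If $\psi$ is satisfiable, then $W$ has an $\varepsilon$-envelope $T\subseteq W$ with $|T|\le k$.
\item[(b)] Otherwise, every nonempty $Q\subseteq\R^d$ with $|Q|\le\beta k$ satisfies
\[
\Haus(\CH(Q),\CH(W))>L\varepsilon\,\Delta(W)/17 .
\]
\end{enumerate}
The running time is $|\psi|^{\Gamma}$ times a polynomial in the bit length of $\varepsilon$. Here $\Gamma$ depends only on $L$ and $\beta$, and $\log^*\Gamma\le c_1(L+\log^*\beta)$ for an absolute constant $c_1$.
\end{theorem}

\begin{proof}
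Let $J=2\cdot12^L\beta L$. We apply Theorem~\ref{thm:box} once for each $j=L,L-1,\dots,1$, with parameters $\alpha_j,\eta_j$, and call the results $Y_j,Z_j,\rho_j,D_j$. The parameters are
\[
\alpha_L=\frac1J,\qquad\eta_L=\frac14,\qquad\alpha_{j-1}=\frac{\alpha_j}{D_j},\qquad\eta_{j-1}=\frac{\eta_j\rho_j}2 .
\]
All $L$ applications succeed with probability at least $1-L/J\ge9/10$, and we assume that they do. Put $M=\prod_j|Y_j|$ and $k=LM$.

\medskip\noindent{\bf The point set.}
For a box or half-box $s$ in $[N]^r$, let $\phi(s)=2^{r/2}\,\mathbf 1_s/|s|$, a vector with one coordinate for each element of $[N]^r$.

\begin{fact}\label{f:geom}
Let $z$ be a box.
\begin{enumerate}
\item[(i)] $|\phi(z)|^2=1$, and $|\phi(y)|^2=2$ for every half-box $y$.
\item[(ii)] If $y,y'$ are opposite halves of $z$, then $\phi(z)=(\phi(y)+\phi(y'))/2$.
\item[(iii)] Let $s$ be a box or a half-box. Then $\phi(z)\cdot\phi(s)=1$ if $s\subseteq z$, and $\phi(z)\cdot\phi(s)\le1/2$ otherwise.
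\end{enumerate}
\end{fact}
\begin{proof}
Parts (i) and (ii) are immediate. For (iii), note that $\phi(z)\cdot\phi(s)=|z\cap s|/|s|$. This is a product of $r$ numbers from $\{0,1/2,1\}$, one for each factor.
\end{proof}

For $0\le j\le L$, a \emph{state of level $j$} is a tuple
\[
s=(s_1,\dots,s_L)\in Y_1\times\dots\times Y_j\times Z_{j+1}\times\dots\times Z_L .
\]
Let $\phi(s)=L^{-1/2}(\phi(s_1),\dots,\phi(s_L))$. Let $e_1,\dots,e_J$ be the standard basis of $\R^J$. For a state $s$ of level $j$ and $c\in[J]$, define
\[
w(s,c)=\big(\phi(s),\ (L-j)\varepsilon\,e_c\big).
\]
Let $W$ be the set of all these points. The points of level $L$ do not depend on $c$. The points $w(s,c)$ of level less than $L$ form \emph{copy $c$}, and the $J$ copies are disjoint. To make the coordinates rational, repeat each $\phi(s_i)$ a total of $L$ times and replace $L^{-1/2}$ by $1/L$. This changes no inner product.

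Every point has squared length at most $2+(L\varepsilon)^2\le9/4$. By Fact~\ref{f:geom}, $|\phi(z)-\phi(y)|=1$ when $y$ is a half of a box $z$. So a point of level $0$ is at distance at least $1$ from a point obtained by halving all its boxes. Therefore
\begin{equation}\label{eq:diam}
1\le\Delta(W)\le3 .
\end{equation}

The numbers $\kappa_j=1/(\alpha_j\eta_j)$ satisfy $\kappa_L=4J$ and $\kappa_j\le\kappa_{j-1}\le\exp(\kappa_j^{O(1)})$. The construction takes time $|\psi|^\Gamma$, up to the polynomial factor, with $\Gamma=\exp(\kappa_1^{O(1)})$. Each step of the recursion increases $\log^*$ by $O(1)$, which gives the stated bound on $\log^*\Gamma$.

\medskip\noindent{\bf Proof of (a).}
Let $T_j\subseteq Y_j$ be given by Theorem~\ref{thm:box}(a). Let $T$ contain the $M$ points of level $L$. For each $1\le j<L$, let it also contain every point $w(s,c)$ of level $j$ with $s_j\in T_j$. Level $j$ contributes at most $J\alpha_jM\prod_{i>j}D_i=M$ points, so $|T|\le k$.

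Consider a point $w(s,c)$ of level $j-1$, where $1\le j\le L$. The box $s_j$ has opposite halves $y,y'\in T_j$. Replacing $s_j$ by $y$ or by $y'$ gives states $s',s''$ of level $j$, and $w(s',c),w(s'',c)\in T$. By Fact~\ref{f:geom}(ii),
\[
w(s,c)=\tfrac12\big(w(s',c)+w(s'',c)\big)+(0,\varepsilon e_c).
\]
Since $\Delta(W)\ge1$, the set $T$ is an $\varepsilon$-envelope.

\medskip\noindent{\bf Proof of (b).}
Assume that $\psi$ is unsatisfiable. For states $s$ and $z$, write $s\subseteq z$ if $s_j\subseteq z_j$ for every $j$. We first show that a dense set of states of level $L$ contains everything at that level below some state of level $0$.

\begin{claim}\label{cl:product}
Let $A\subseteq Y_1\times\dots\times Y_L$ have density at least $1/2$. There is a state $z$ of level $0$ such that every state $y\subseteq z$ of level $L$ lies in $A$.
\end{claim}
\begin{proof}
Count states with the multiplicities of the lists $Z_i$. Put $A_L=A$. Let $A_{j-1}$ consist of the states $s$ of level $j-1$ such that replacing $s_j$ by any of its halves in $Y_j$ gives a state in $A_j$.

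We show by downward induction that $A_j$ has density at least $2\eta_j$. This holds for $j=L$. Suppose it holds for $j$. By Fact~\ref{f:avg}, for at least an $\eta_j$ fraction of the choices of $(s_i)_{i\ne j}$, the set $\{s_j:s\in A_j\}$ has density at least $\eta_j$ in $Y_j$. Apply Theorem~\ref{thm:box}(b) to each of these sets. It follows that $A_{j-1}$ has density at least $\eta_j\rho_j=2\eta_{j-1}$.

So $A_0$ is nonempty, and any $z\in A_0$ has the required property.
\end{proof}

The next claim handles output points that are mixtures of many points of $W$.

\begin{claim}\label{cl:list}
Let $\nu$ be a measure of total mass at most $1$ on the set $Y_j\cup Z_j$. There is $\Lambda\subseteq Y_j$ with $|\Lambda|\le12$ such that every $z\in Z_j$ with $\nu(\{s:s\subseteq z\})>1/2$ has a half in $\Lambda$.
\end{claim}
\begin{proof}
Put into $\Lambda$ the half-boxes of mass at least $1/4$. There are at most four. Let $z$ be a box with $\mu:=\nu(\{s:s\subseteq z\})>1/2$ that contains none of them.

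Consider the ordered pairs $(s,s')$ with $s,s'\subseteq z$, excluding those in which $s$ and $s'$ are the same half-box. Their mass under $\nu\times\nu$ is at least $\mu^2-\mu/4>1/8$. Each such pair determines $z$, because $z$ is the smallest product set containing $s\cup s'$. So there are fewer than eight such boxes $z$. For each of them, add to $\Lambda$ one of its halves in $Y_j$.
\end{proof}

Let $|Q|\le\beta k$, and let $H=\Haus(\CH(Q),\CH(W))$. Move each point of $Q$ to its nearest point in $\CH(W)$, and call the resulting set $Q'$. Each point moves by at most $H$, so $W\subseteq\CH(Q')+2HB_d$.

Write each $x\in Q'$ as the mean of a distribution $\nu_x$ on $W$. Say that $x$ \emph{belongs} to a copy if $\nu_x$ gives that copy mass greater than $1/2$. A point belongs to at most one copy. Fix a copy $c$ to which at most $\beta LM/J$ points belong.

Let $x$ belong to $c$. Restrict $\nu_x$ to copy $c$ and take the marginal of $s_j$. Let $\Lambda_j(x)$ be the set that Claim~\ref{cl:list} gives for this marginal. Let $A$ be what remains of $Y_1\times\dots\times Y_L$ after deleting $\Lambda_1(x)\times\dots\times\Lambda_L(x)$ for every such $x$. We delete at most $12^L\beta LM/J=M/2$ states. Let $z$ be given by Claim~\ref{cl:product}, and put
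\[
W_z=\{w(s,c):\ s\subseteq z,\ s\text{ has level less than }L\}.
\]
We claim that
\begin{equation}\label{eq:miss}
\nu_x(W_z)\le1/2\qquad\text{for every }x\in Q'.
\end{equation}
Indeed, suppose $\nu_x(W_z)>1/2$. Then $x$ belongs to $c$, and by Claim~\ref{cl:list} each $z_j$ has a half $y_j\in\Lambda_j(x)$. The state $(y_1,\dots,y_L)\subseteq z$ was deleted, contrary to the choice of $z$.

Consider the direction $u=(\phi(z),e_c)$, which has length $\sqrt2$. By Fact~\ref{f:geom}(iii):
\begin{itemize}
\item $u\cdot w(z,c)=1+L\varepsilon$, and $u\cdot w\le1+L\varepsilon$ for every $w\in W$;
\item $u\cdot w\le1$ if $w$ is not in copy $c$;
\item $u\cdot w\le1-\frac1{2L}+L\varepsilon\le1$ if $w$ is in copy $c$ but not in $W_z$.
\end{itemize}
The last line uses $\varepsilon\le1/(2L^2)$. By~\eqref{eq:miss}, $u\cdot x\le1+L\varepsilon/2$ for all $x\in Q'$. So $w(z,c)$ is at distance at least $L\varepsilon/(2\sqrt2)$ from $\CH(Q')$. With~\eqref{eq:diam}, this gives
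\[
H\ \ge\ \frac{L\varepsilon}{4\sqrt2}\ \ge\ \frac{L\varepsilon\,\Delta(W)}{12\sqrt2}\ >\ \frac{L\varepsilon\,\Delta(W)}{17}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\lfloor(2\varepsilon)^{-1/2}\rfloor$. Then $L\ge\frac12(2\varepsilon)^{-1/2}$, so $L\varepsilon/17\ge\sqrt\varepsilon/50$. For fixed $\varepsilon$ and $\beta$, the reduction of Theorem~\ref{thm:formal} takes polynomial time. Run the supposed algorithm on $(W,k)$ a constant number of times, within its time bound, and accept if some output has the required size and error. These conditions can be checked in polynomial time. When the reduction succeeds, a satisfiable $\psi$ gives an instance that meets the promise, and an unsatisfiable $\psi$ gives an instance with no acceptable output. Hence 3-SAT is in $\mathsf{BPP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logstar}(b)]
Take $L=\lfloor\log^*|\psi|/(4c_1)\rfloor$, $\varepsilon=1/(2L^2)$ and $\beta=\lceil\varepsilon^{-a}\rceil$. For large $|\psi|$ we have $\log^*\beta\le L$. Then $\log^*\Gamma\le\frac12\log^*|\psi|$, and so $\Gamma\le\log\log|\psi|$. The instance has $n=|\psi|^{O(\log\log|\psi|)}$ points, and $\log^*n\le\log^*|\psi|+1\le5c_1L$. With $c=1/(85c_1)$ we get $c\,\varepsilon\log^*n\le L\varepsilon/17$. Now decide satisfiability as in the previous proof.
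\end{proof}

\section{Algorithms for the $\Prune$ Problem}\label{sec:alg}

In this section $0\in W$, $\Delta(W)=1$, and $T$ is an $\varepsilon$-envelope with $|T|\le k$. The set $T$ is used only in the analysis.

\subsection{Analysis of the Tilted Greedy Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Consider a round with $9\sqrt\varepsilon<\delta\le1$, and let $p$ be the point added. The function $g(x)^2+\frac{\delta^2}2|x|^2$ is convex, so $p$ maximizes it over all of $\CH(W)$. The maximum is at least $\delta^2$ and $|p|\le1$, so $g(p)^2\ge\delta^2/2$. In particular $p$ is a new point, and there are at most $n$ rounds.

\begin{claim}
Adding $p$ decreases $\sum_{v\in T}g(v)^2$ by at least $\delta^3/4$.
\end{claim}
\begin{proof}
Choose a random $v\in T$ whose mean $\bar v$ satisfies $|p-\bar v|\le\varepsilon$. Let $c_v$ be the point of $\CH(Q)$ nearest to $v$. Put
\[
b_v=v-c_v,\qquad\bar b=\E b_v,\qquad\sigma_1^2=\E|b_v-\bar b|^2,\qquad\sigma_2^2=\E|v-\bar v|^2 .
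\]
Since $\E c_v\in\CH(Q)$, we have $g(p)\le|\bar b|+\varepsilon$. Both $g(p)$ and $|\bar b|$ are at most $\delta$, so
\begin{equation}\label{eq:gp}
g(p)^2-|\bar b|^2\le2\delta\varepsilon .
\end{equation}
In the same way, $|p|^2-|\bar v|^2\le2\varepsilon$. The maximality of $p$, averaged over $v$, says that
\[
|\bar b|^2+\sigma_1^2+\tfrac{\delta^2}2\big(|\bar v|^2+\sigma_2^2\big)\le g(p)^2+\tfrac{\delta^2}2|p|^2 .
\]
Hence $\sigma_1^2+\frac{\delta^2}2\sigma_2^2\le3\delta\varepsilon$. This gives $\sigma_2^2\le6\varepsilon/\delta$ and, by the AM--GM inequality, $\sigma_1\sigma_2\le3\varepsilon/\sqrt2$. Therefore
\[
\E\,b_v\cdot(v-p)\le\sigma_1\sigma_2+\delta\varepsilon\le4\varepsilon,\qquad
\E|v-p|^2\le\sigma_2^2+\varepsilon^2\le7\varepsilon/\delta .
\]

The new hull contains $(1-\delta)c_v+\delta p$. So the new distance function $g'$ satisfies
\[
\E\,g'(v)^2\le\E\,|(1-\delta)b_v+\delta(v-p)|^2\le(1-\delta)\,\E\,g(v)^2+15\delta\varepsilon .
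\]
By~\eqref{eq:gp}, $\E\,g(v)^2\ge|\bar b|^2\ge\delta^2/2-2\varepsilon$. Thus
\[
\E\big[g(v)^2-g'(v)^2\big]\ge\delta\,(\delta^2/2-17\varepsilon)\ge\delta^3/4 .
\]
So some term of the sum decreases by at least $\delta^3/4$, and no term increases.
\end{proof}

At the first round with $\delta\in(a,2a]$, the sum is at most $4a^2k$. So there are at most $16k/a$ such rounds. Summing over $a=9\sqrt\varepsilon\cdot2^i$ for $i\ge0$ gives at most $32k/(9\sqrt\varepsilon)\le4k/\sqrt\varepsilon$ rounds.
\end{proof}

\subsection{Error $O(\varepsilon\log^*n)$}

\begin{proof}[Proof of Theorem~\ref{thm:logstar}(a)]
We shorten the list in stages.

\begin{claim}
Given $S\subseteq W$ with $|S|=\lambda k$ and $\lambda>\varepsilon^{-8}$, one can find in polynomial time a set $S'\subseteq W$ with $|S'|\le k\varepsilon^{-4}\ln\lambda$ and $S\subseteq\CH(S')+4\varepsilon B_d$.
\end{claim}
\begin{proof}
Start with $S'=\{0\}$. Call $z\in S$ \emph{far} if $\dist(z,\CH(S'))>4\varepsilon$. For far $z$, let $c_z$ be its nearest point in $\CH(S')$, and let $u_z=(z-c_z)/|z-c_z|$. The \emph{cap} of $z$ is the set of $x\in W$ with $u_z\cdot x\ge\max_{w\in W}u_z\cdot w-2\varepsilon$. While more than $k$ points are far, add to $S'$ a point of $W$ that lies in the most caps. Then add the remaining far points.

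Write each $v\in T$ as the mean of a distribution $\mu_v$ on $W$. For each far $z$, some $v\in T$ has $u_z\cdot v\ge\max_wu_z\cdot w-\varepsilon$. By Markov's inequality, $\mu_v$ gives the cap of $z$ mass at least $1/2$. Averaging over $T$ shows that some point lies in at least a $1/(2k)$ fraction of the caps.

If $x$ is in the cap of $z$, then $(z-c_z)\cdot(x-c_z)\ge8\varepsilon^2$. Moving from $c_z$ to $c_z+8\varepsilon^2(x-c_z)$ therefore reduces the squared distance to $z$ by at least $64\varepsilon^4$.

Let $\Psi$ be the sum of the squared distances of the far points. It is at most the number of far points, so each step multiplies it by at most $1-32\varepsilon^4/k$. Initially $\Psi\le\lambda k$, and $\Psi>16\varepsilon^2k$ as long as the loop continues. Hence
\[
|S'|\le2+k+\frac k{32\varepsilon^4}\ln\frac\lambda{16\varepsilon^2}\le k\varepsilon^{-4}\ln\lambda .\qedhere
\]
\end{proof}

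Start with $S=W$, and replace $S$ by $S'$ until $|S|\le k\varepsilon^{-8}$. A stage replaces $\lambda$ by at most $\varepsilon^{-4}\ln\lambda\le\max\{\varepsilon^{-8},(\ln\lambda)^2\}$. Since $\varepsilon^{-8}\ge4^8$, there are $O(\log^*n)$ stages. Each adds at most $4\varepsilon$ to the error.
\end{proof}

\section{Open Problems}\label{sec:open}

\begin{itemize}
\item[(i)] Can the reduction be made deterministic? Randomness enters only through the labels and the sample $Z$ in Theorem~\ref{thm:box}.
\item[(ii)] To reach error $\varepsilon^{0.51}$ for a fixed small $\varepsilon$, the ratio $\beta$ must grow with the size of the instance. What is the slowest growth that suffices?
\item[(iii)] The latent polytope model of~\cite{BKK} bounds the perturbations in spectral norm, and our hard instances do not satisfy that bound. Is there a similar barrier in that model when the vertices are not well separated?
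\end{itemize}

\end{document}
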